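\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}[theorem]{Condition}

\newcommand{\V}{\mathcal{V}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dir}{\mathrm{Dirichlet}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{Pointwise consistency of mixture models\\ with a prior on the number of components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
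\maketitle

\begin{abstract}
A Bayesian finite mixture with a prior on the number of components is known to be consistent outside an unspecified null set of parameters. We give conditions for consistency that can be checked at a given parameter. They require no compactness, no bound on the number of components, and no smoothness away from the true components. Under a first-order condition, the posterior recovers the number of components and contracts at rate $n^{-1/2}$, in probability. If the family is also analytic near the true components, then almost surely the posterior probability of a wrong number of components decays polynomially, and the posterior contracts at rate $(\log\log n/n)^{1/2}$. For multivariate normal mixtures with unrestricted means and covariances, and for Poisson, geometric, and negative binomial mixtures, this holds at every parameter with distinct components, whatever the tail of the prior on their number. We also show that the almost sure statement can fail for an infinitely differentiable, first-order identifiable family, and we give a Cauchy mixture model that is inconsistent at exactly one distribution.
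\end{abstract}

\noindent{\small AMS 2000 MSC: Primary: 62G20; Secondary: 62F15.}

\section{Introduction}

The most general consistency results for mixtures with a prior on the number of components $K$ come from the theorem of \citet{doob}. Building on \citet{nobile}, \citet[Theorems 3.1 and 3.2]{miller} shows that if the component family is measurable and its finite mixtures are identifiable, then for the usual priors the posterior is almost surely consistent for $K$, the weights, and the component parameters at Lebesgue-almost every true value. As he notes, the argument cannot decide whether a particular value is exceptional. It also gives no rate. The same limitation appears in the recent extension to mixtures of experts by \citet{bariletto26}.

Results at a fixed true value have needed much more structure. \citet{chambaz} bound the error probabilities of a Bayes factor estimator of $K$, assuming a compact parameter set and conditions on second derivatives; their overestimation bound for the posterior mode requires a known upper bound on $K$. The theory of \citet{watanabe} treats a fixed analytic model on a compact set. \citet{ohn} obtain consistency for $K$ on compact sets using priors that depend on the sample size. The closest result is Theorem 3.1 of \citet{guha}. For a compact parameter set and a uniformly smooth, first-order identifiable family satisfying a moment condition on likelihood ratios, it asserts almost sure consistency for $K$ and contraction in probability at rate $(\log n/n)^{1/2}$; see \citet{li} for a recent application. Compactness excludes, for instance, normal mixtures with a normal--inverse-Wishart prior.

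In this article, we prove consistency at a given parameter from a sequential form of identifiability together with conditions near the true components. The parameter set may be noncompact, and we assume no dominating measure, entropy bound, or Kullback--Leibler condition. Theorem~\ref{thm:prob} gives consistency in probability, with rate $n^{-1/2}$ and no logarithmic factor. Theorem~\ref{thm:as} gives the almost sure conclusions of \citet{miller}, with rates, under one further local condition. As a result, for analytic families the unknown null set can be replaced by an explicit one, and for several standard families it contains only the parameters with repeated components, at which the number of components is not identified.

The further condition cannot simply be omitted. Theorem~\ref{thm:sharp} gives a model satisfying assumptions (P.1)--(P.4) of \citet{guha} in which the posterior probability of the true $K$ tends to one in probability but has lower limit zero almost surely. Thus, under those assumptions, their almost sure assertion does not hold at every parameter.

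Our strategy is to show that overfitted mixtures put less prior mass near the true distribution than mixtures of the correct size do. This idea is central to \citet{chambaz} and \citet{rousseau}, and \citet{hairault} make a related comparison for strongly identifiable Dirichlet process mixtures. The contribution here is a prior mass bound that is uniform in the number of components and does not require expanding an overfitted mixture around the truth. It applies even when the true distribution is also an infinite mixture of other components, as every normal distribution is.

Our conditions are stronger than those of \citet{miller}, which by Theorem~\ref{thm:sharp} do not imply consistency everywhere. We do not treat parameters with singular Fisher information, and we do not identify the best exponent in the polynomial rate. The model is assumed to be correctly specified throughout.

Section~\ref{sec:model} gives the model, conditions, and examples. The results are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}, with supporting results in the appendix.

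\section{Model}
\label{sec:model}

We use the setting of \citet{miller}. The sample space $\X$ is a Borel subset of a complete separable metric space, $\V\subseteq\R^D$ is a Borel set, and $F_v$ is a probability measure on $\X$ for each $v\in\V$. Let $\Delta_k=\{w\in(0,1]^k:\sum_i w_i=1\}$, $\Theta_k=\Delta_k\times\V^k$, and $\Theta=\bigcup_{k\ge1}\Theta_k$. Densities on $\Delta_k$ refer to the first $k-1$ coordinates. For $\theta=(w,v)\in\Theta_k$, we call $v_1,\ldots,v_k$ the atoms, and write
$$
\mu_\theta=\sum_{i=1}^k w_i\delta_{v_i},\qquad P_\theta=\sum_{i=1}^k w_iF_{v_i}.
$$
Given distributions $\pi$ on $\{1,2,\ldots\}$, $D_k$ on $\Delta_k$, and $G_k$ on $\V^k$, the model is
$$
K\sim\pi,\qquad \theta=(W,V)\mid K=k\ \sim\ D_k\times G_k,\qquad X_1,X_2,\ldots\mid\theta\ \sim\ P_\theta\ \text{ i.i.d.}
$$
We write $\Pi$ for the prior on $\Theta$ and $\Pi(\,\cdot\mid X_{1:n})$ for any version of the posterior. For a distribution $H$ on $\V$ and $\gamma>0$, put
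$$
\Lambda_{k,\gamma}=\Dir_k(\gamma,\ldots,\gamma)\times H^k,\qquad F_H=\int F_v\,H(dv).
$$
The true parameter is $\theta_0=(w^0,u)\in\Theta_{k_0}$. We set $P_0=P_{\theta_0}$ and $d=k_0D+k_0-1$.

\subsection{Conditions}

Let $|\cdot|$ be the Euclidean norm, $\|\cdot\|_1$ the total variation norm, and $h$ the Hellinger distance. Derivatives and power series of $v\mapsto F_v$ are taken in the Banach space of finite signed measures with norm $\|\cdot\|_1$. The first condition is that of \citet{miller}.

\begin{condition}[Family of component distributions]
\label{c:family} ~
\begin{enumerate}
\item The map $v\mapsto F_v(A)$ is measurable for each Borel set $A\subseteq\X$.
\item If $\theta,\theta'\in\Theta$ and $P_\theta=P_{\theta'}$, then $\mu_\theta=\mu_{\theta'}$.
\end{enumerate}
\end{condition}

\begin{condition}[True parameter]
\label{c:truth}
The atoms $u_1,\ldots,u_{k_0}$ are distinct interior points of $\V$, and the following hold.
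\begin{enumerate}
\item For each fixed $k$, if $\theta_n\in\Theta_k$ and $P_{\theta_n}\to P_0$ weakly, then $\mu_{\theta_n}\to\mu_{\theta_0}$ weakly.
\item Near each $u_j$, the map $v\mapsto F_v$ is continuously differentiable and $h(F_v,F_{u_j})=O(|v-u_j|)$.
\item The signed measures $F_{u_j}$ and $\partial_lF_{u_j}$ $(j\le k_0,\ l\le D)$ are linearly independent.
\end{enumerate}
\end{condition}

Part 1 is related to the degenerate limits condition of \citet{cai} and the sequential identifiability of \citet{bariletto25}. It follows from Condition~\ref{c:family} when $\V$ is compact and $F_v$ is weakly continuous. Since $k$ is fixed, it does not require identifiability among infinite mixtures. For the usual smooth families, part 3 says that the $k_0$-component model has nonsingular Fisher information at $\theta_0$.

\begin{condition}[Prior]
\label{c:prior} ~
\begin{enumerate}
\item On a neighborhood of $\theta_0$ in $\Theta_{k_0}$, $\Pi$ is bounded below by a positive multiple of Lebesgue measure.
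\item There are a distribution $H$ with a bounded density near each $u_j$, numbers $\gamma_k$ with $\inf_k k\gamma_k>0$ and $\sup_k\gamma_k<\infty$, and a summable sequence $(\bar\pi_k)$ such that $\pi(k)\,(D_k\times G_k)\le\bar\pi_k\Lambda_{k,\gamma_k}$ for all $k$.
\item For this choice, either $P_0\ne F_H$ or $\sum_k\bar\pi_k(k\gamma_k)^{d+1}<\infty$.
\end{enumerate}
\end{condition}

The last condition is used only for almost sure convergence.

\begin{condition}[Curvature]
\label{c:curv}
At least one of the following holds.
\begin{enumerate}
\item The map $v\mapsto F_v$ is real analytic near each $u_j$.
\item It is twice continuously differentiable near each $u_j$, and $F_{u_j}$, $\partial_lF_{u_j}$, $\partial_l\partial_mF_{u_j}$ $(j\le k_0,\ l\le m\le D)$ are linearly independent.
\end{enumerate}
\end{condition}

\subsection{Examples}
\label{sec:examples}

Call the prior \emph{standard} if $\pi(k)>0$ and $D_k\times G_k=\Lambda_{k,\gamma_k}$ for all $k$, where $H$ has a positive continuous density on $\V$, $\inf_kk\gamma_k>0$, and $\sup_k\gamma_k<\infty$. This includes the choices $\gamma_k=\gamma$ of \citet{mh} and $\gamma_k=\gamma/k$ of \citet{guha}, with no restriction on the tails of $\pi$ or $H$. A standard prior satisfies Condition~\ref{c:prior}(1,2) whenever the true atoms are interior points. Part 3 then excludes at most one true distribution, and none if $\gamma_k=\gamma/k$ or if $\pi$ has moments of all orders. Part 2 also allows dependent atoms. For example, the repulsive priors of \citet{petralia} satisfy $G_k\le c_kH^k$ for constants $c_k$, and one can take $\bar\pi_k=c_k\pi(k)$ if this is summable.

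Proposition~\ref{p:examples} verifies Conditions~\ref{c:family}, \ref{c:truth}, and \ref{c:curv} at every parameter with distinct atoms for the following families.
\begin{enumerate}
\item[(N)] Normal distributions on $\R^p$, where $v=(m,\Sigma)$ ranges over all means and all positive definite matrices.
\item[(T)] Multivariate $t$ distributions with fixed degrees of freedom $\kappa>0$ and the same $\V$.
\item[(P)] Power series distributions $F_v(\{x\})=c_xv^x/Z(v)$ on $\{0,1,\ldots\}$, where all $c_x>0$, $\V=(0,R)$ for the radius of convergence $R\in(0,\infty]$, and $Z(v)\to\infty$ as $v\to R$. These include the Poisson, geometric, and fixed-size negative binomial families.
\end{enumerate}

\section{Main results}
\label{sec:results}

Throughout, $X_1,X_2,\ldots$ are i.i.d.\ from $P_0$. Let $\tilde B(\theta_0,\eps)$ be the set of $\theta\in\Theta_{k_0}$ at Euclidean distance less than $\eps$ from some relabeling of $\theta_0$. For $\eps\le1$, this is the neighborhood used by \citet{miller}.

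\begin{theorem}
\label{thm:prob}
Assume Conditions~\ref{c:family}, \ref{c:truth}, and \ref{c:prior}. For every sequence $M_n\to\infty$,
$$
\Pi(K=k_0\mid X_{1:n})\to1\qquad\text{and}\qquad \Pi\big(\tilde B(\theta_0,M_n/\sqrt n)\mid X_{1:n}\big)\to1
$$
in $P_0$-probability.
\end{theorem}

\begin{theorem}
\label{thm:as}
If Condition~\ref{c:curv} also holds, then there are constants $\delta>0$ and $M<\infty$ such that, $P_0$-almost surely,
$$
\Pi(K\ne k_0\mid X_{1:n})=O(n^{-\delta})\qquad\text{and}\qquad
\Pi\Big(\tilde B\big(\theta_0,M\sqrt{\log\log n/n}\big)\,\Big|\,X_{1:n}\Big)\to1.
$$
\end{theorem}

These theorems locate the exceptional set for analytic families.

\begin{corollary}
\label{cor:analytic}
Suppose $\V$ is open, $v\mapsto F_v$ is real analytic, and the prior is standard. Assume Condition~\ref{c:family}, and assume Condition~\ref{c:truth}(1,2) at every parameter with distinct atoms. Then there are real analytic functions $g_k$ on $\V^k$, independent of the prior and not identically zero on any nonempty open set, such that the conclusions of Theorems~\ref{thm:prob} and \ref{thm:as} hold whenever $g_{k_0}(u)\ne0$ and $P_0\ne F_H$. The zeros of $g_{k_0}$ are exactly the points where Condition~\ref{c:truth}(3) fails.
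\end{corollary}

\begin{corollary}
\label{cor:examples}
For families (N) and (P) with any standard prior, the conclusions of Theorems~\ref{thm:prob} and \ref{thm:as} hold at every $\theta_0$ with distinct atoms. For family (T) with any standard prior, they hold at every such $\theta_0$ with $P_0\ne F_H$.
\end{corollary}

Finally, neither Condition~\ref{c:curv} nor Condition~\ref{c:prior}(3) can be deleted.

\begin{theorem}
\label{thm:sharp} ~
\begin{enumerate}
\item[(a)] There are densities $f_v(x)$ on $\X=[0,1]$, $v\in\V=[-1,1]$, with the following properties. They are $C^\infty$ in $(v,x)$ and lie between $1/2$ and $3/2$. For any finitely many distinct $v_i$, the functions $f_{v_i}$, $\partial_vf_{v_i}$ are linearly independent. If $P_0=F_0$ and the prior is standard with $H$ uniform and $\gamma_k=1/k$, then $\Pi(K=1\mid X_{1:n})\to1$ in probability, but
$$
\liminf_{n\to\infty}\Pi(K=1\mid X_{1:n})=0\quad\text{almost surely.}
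$$
\item[(b)] For the Cauchy location-scale family, there is a standard prior such that $\Pi(K=1\mid X_{1:n})\to0$ almost surely when $P_0$ is the standard Cauchy distribution, while the conclusions of Theorems~\ref{thm:prob} and \ref{thm:as} hold at every other parameter with distinct atoms.
\end{enumerate}
\end{theorem}

\section{Proofs}
\label{sec:proofs}

Positive constants $c,C$ may change from line to line. They may depend on the family, the prior, and $\theta_0$, but not on $k$, $n$, or $\eps$.

We work with a weak norm. Embed $\X$ homeomorphically as a Borel subset of a compact metric space $\bar\X$, such as the Hilbert cube. Let $\phi_1,\phi_2,\ldots$ be uniformly dense in the continuous functions $\bar\X\to[0,1]$, and for a finite signed measure $Q$ on $\bar\X$ define
$$
\|Q\|^2=\sum_{l\ge1}2^{-l}\Big(\int\phi_l\,dQ\Big)^2.
$$
This norm comes from an inner product and satisfies $\|Q\|\le\|Q\|_1$. It metrizes weak convergence of probability measures on $\bar\X$, and hence on $\X$. All distances between measures and sets of measures refer to it. The main work is the following bound.

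\begin{proposition}
\label{p:mass}
Assume Conditions~\ref{c:family}, \ref{c:truth}, and \ref{c:prior}(2), and let $\eps\in(0,1]$.
\begin{enumerate}
\item[(a)] If $\theta\in\Theta_{k_0}\setminus\tilde B(\theta_0,\eps)$, then $\|P_\theta-P_0\|\ge c\eps$. Also, $\Pi(K=k_0,\ \|P_\theta-P_0\|\le\eps)\le C\eps^d$.
\item[(b)] Under Condition~\ref{c:prior}(3), $\Pi(K\ne k_0,\ \|P_\theta-P_0\|\le\eps)=o(\eps^d)$ as $\eps\to0$.
\item[(c)] Under Conditions~\ref{c:prior}(3) and \ref{c:curv}, this probability is $O(\eps^{d+\delta_0})$ for some $\delta_0>0$.
\end{enumerate}
\end{proposition}

\begin{proof}[{\bf Proof of Theorems~\ref{thm:prob} and \ref{thm:as}}]
For measurable $B\subseteq\Theta$, define
\begin{equation}
\label{e:J}
J_n(B)=\int_Be^{-n\|P_\theta-P_0\|^2/8}\,\Pi(d\theta)=\int_0^\infty\Pi\big(\theta\in B,\ \|P_\theta-P_0\|\le\sqrt{8y/n}\big)e^{-y}\,dy.
\end{equation}

\textit{Reduction to $J_n$.}
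Hellinger distance does not increase when the component label is discarded, so for $\theta=(w,v)\in\Theta_{k_0}$ near $\theta_0$,
$$
h^2(P_\theta,P_0)\le C\sum_j\Big\{\big(w_j^{1/2}-(w^0_j)^{1/2}\big)^2+h^2(F_{v_j},F_{u_j})\Big\}\le C|\theta-\theta_0|^2.
$$
Let $x\in(0,1/2]$ and $S=\{\theta\in\Theta_{k_0}:|\theta-\theta_0|\le x/\sqrt n\}$. For large $n$, uniformly in $x$, it follows that $\|P_\theta^{2n}-P_0^{2n}\|_1\le Cx$ on $S$, and Condition~\ref{c:prior}(1) gives $\Pi(S)\ge cx^dn^{-d/2}$. By Proposition~\ref{p:lecam}, for all $\lambda>0$,
\begin{equation}
\label{e:block}
P_0^\infty\Big(\max_{n\le m\le2n}\Pi(B\mid X_{1:m})>\lambda\Big)\le Cx+\frac{Cn^{d/2}J_n(B)}{\lambda x^{d+1}}.
\end{equation}

\textit{Convergence in probability.}
By Proposition~\ref{p:mass}(b) and dominated convergence in \eqref{e:J}, $n^{d/2}J_n(K\ne k_0)\to0$. For $L\le\sqrt n$, let $B_{n,L}=\Theta_{k_0}\setminus\tilde B(\theta_0,L/\sqrt n)$. Proposition~\ref{p:mass}(a) gives
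\begin{equation}
\label{e:tail}
J_n(B_{n,L})\le e^{-cL^2}J_{n/2}(\Theta_{k_0})\le Ce^{-cL^2}n^{-d/2}.
\end{equation}
Apply \eqref{e:block} to these two sets with $L=\min(M_n,\sqrt n)$. Letting $n\to\infty$ and then $x\to0$ proves Theorem~\ref{thm:prob}.

\textit{Almost sure convergence.}
Take $n=2^i$ and $x=i^{-2}$. By Proposition~\ref{p:mass}(c), $n^{d/2}J_n(K\ne k_0)\le Cn^{-\delta_0/2}$, so \eqref{e:block} is summable in $i$ for $B=\{K\ne k_0\}$ and $\lambda=n^{-\delta_0/4}$. By \eqref{e:tail}, it is also summable for $B=B_{n,L}$ with $L=M_0\sqrt{\log i}$ and $\lambda=1/i$, if $M_0$ is large enough. The Borel--Cantelli lemma gives Theorem~\ref{thm:as} with $\delta=\delta_0/4$ and $M=2M_0$.
\end{proof}

\begin{proof}[{\bf Proof of Proposition~\ref{p:mass}}]
We distinguish two ways in which $P_\theta$ can be close to $P_0$. If $\mu_\theta$ has appreciable mass away from the true atoms, it must be spread over many linearly independent components, and the randomness of the weights makes closeness unlikely. Otherwise, we single out one heavy component near each true atom. These components contribute a factor $\eps^d$, and the remaining ones contribute a factor that tends to zero.

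Let $\cL$ be the linear span of $F_{u_1},\ldots,F_{u_{k_0}}$ and let $b=\min_jw_j^0/4$. Choose disjoint closed balls $U_j\subseteq\V$ centered at $u_j$, with union $U$, and choose $\eta\in(0,1/8]$. We take them small enough that Proposition~\ref{p:local} applies, $H$ has a bounded density on $U$, $H(U)\le1/2$, and
\begin{equation}
\label{e:heavy}
\mu_\theta(U^c)<\eta\ \text{ and }\ \|P_\theta-P_0\|\le\eta\quad\Longrightarrow\quad\mu_\theta(U_j)\ge2b\ \text{ for all }j.
\end{equation}
The last requirement can be met because the $F_{u_j}$ are linearly independent and the hypothesis implies
$\|\sum_j(\mu_\theta(U_j)-w^0_j)F_{u_j}\|\le2\eta+\max_j\sup_{v\in U_j}\|F_v-F_{u_j}\|$.

\textit{At most $k_0$ components.}
By Condition~\ref{c:truth}(1), if $\theta$ has at most $k_0$ components and $\|P_\theta-P_0\|$ is small enough, then each $U_j$ contains an atom. Thus $\theta\in\Theta_{k_0}$, and after relabeling, \eqref{e:lip} gives $|\theta-\theta_0|\le C\|P_\theta-P_0\|$. Since $\Pi$ has a bounded density near each relabeling of $\theta_0$, this proves (a). It also shows that only $k>k_0$ matters in (b) and (c).

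\textit{The closure of the family.}
Let $\F$ be the closure of $\{F_v:v\in\V\}$ among probability measures on $\bar\X$. It is compact, and so is the space of probability measures $\nu$ on $\F$ under weak convergence. The barycenter $\bar\nu=\int Q\,\nu(dQ)$ is continuous in $\nu$. Put $\nu_\theta=\sum_iw_i\delta_{F_{v_i}}$, so that $\bar\nu_\theta=P_\theta$. We need two facts.
\begin{enumerate}
\item[(i)] The closure $\F'$ of $\{F_v:v\notin U\}$ contains none of the $F_{u_j}$.
\item[(ii)] If $\bar\nu\in\cL$ and $\supp\nu$ spans a finite-dimensional space, then $\supp\nu\subseteq\{F_{u_1},\ldots,F_{u_{k_0}}\}$.
\end{enumerate}
For (i), suppose $F_{v_n}\to F_{u_j}$. Replacing $u_j$ by $v_n$ in $\theta_0$ and applying Condition~\ref{c:truth}(1) shows that $v_n\to u_j$.

For (ii), let $Q_1\in\supp\nu$. In finite dimensions, a barycenter lies in the relative interior of the convex hull of the support. Hence $\bar\nu=\sum_{i=1}^sa_iQ_i$ for some positive $a_i$ summing to one and some further points $Q_i\in\supp\nu$. Also $\bar\nu=\sum_jb_jF_{u_j}$ for real $b_j$. For small $t>0$,
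$$
P_0=\sum_j(w_j^0-tb_j)F_{u_j}+t\sum_{i=1}^sa_iQ_i
$$
is a mixture with positive weights. Replacing each $Q_i$ by a sequence $F_{v_{i,n}}\to Q_i$ gives $\theta_n\in\Theta_{k_0+s}$ with $P_{\theta_n}\to P_0$. By Condition~\ref{c:truth}(1), a subsequence of $v_{1,n}$ tends to some $u_j$, so $Q_1=F_{u_j}$.

\textit{Mass away from the true atoms.}
We claim that for all $k\ge1$ and $\gamma>0$, with $A=1+k\gamma$,
\begin{equation}
\label{e:far}
\Lambda_{k,\gamma}\big(\mu_\theta(U^c)\ge\eta,\ \dist(P_\theta,\cL)\le\eps\big)\le C(A\eps)^{d+1}.
\end{equation}
It suffices to consider small $\eps$. On this event, $\nu_\theta$ belongs to the compact set $\mathcal C=\{\nu:\nu(\F')\ge\eta\}$. Suppose $\nu\in\mathcal C$ and $\bar\nu\in\cL$. By (i) and (ii), $\supp\nu$ spans an infinite-dimensional space, so it contains $d+2$ points that are linearly independent modulo $\cL$. Around these points we can choose disjoint open balls $O_1,\ldots,O_{d+2}$ in the space of signed measures, and a number $c_1>0$, such that $\nu(O_l)>c_1$ for all $l$ and
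\begin{equation}
\label{e:indep}
\dist\Big(\sum_ly_lQ_l,\ \cL\Big)\ge c_1|y|\qquad\text{for all }Q_l\in O_l,\ y\in\R^{d+2}.
\end{equation}
The set $\mathcal O=\{\nu':\nu'(O_l)>c_1\text{ for all }l\}$ is an open neighborhood of $\nu$. Finitely many such sets cover $\{\nu\in\mathcal C:\bar\nu\in\cL\}$. By compactness, they also cover $\{\nu\in\mathcal C:\dist(\bar\nu,\cL)\le\eps\}$ for small $\eps$. The cover does not depend on $k$ or $\gamma$, so it is enough to bound the probability that $\nu_\theta\in\mathcal O$ and $\dist(P_\theta,\cL)\le\eps$ for one set $\mathcal O$.

Condition on $V$, and let $I_l=\{i:F_{V_i}\in O_l\}$. We may assume that each $I_l$ is nonempty. Put $Z=\sum_l\nu_\theta(O_l)$ and $Y_l=\nu_\theta(O_l)/Z$. Then $Y\sim\Dir(|I_1|\gamma,\ldots,|I_{d+2}|\gamma)$, independently of the weights outside $\bigcup_lI_l$ and the relative weights within each $I_l$. Given these quantities as well, $P_\theta$ is $Z\sum_lY_lQ_l$ plus a fixed measure, where $Z$ and $Q_l$ are fixed and $Q_l\in O_l$ by convexity. The event requires $Z>c_1$ and $Y_l>c_1$ for all $l$, and by \eqref{e:indep} it confines $Y$ to a set of diameter at most $2\eps/c_1^2$. On this set, the density of $Y$ is at most $CA^{d+1}$ by Proposition~\ref{p:dir}(a). This proves \eqref{e:far}.

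Now put $A_k=1+k\gamma_k$ and write
$$
\Lambda_{k,\gamma_k}(\|P_\theta-P_0\|\le\eps)=\alpha_k(\eps)+\beta_k(\eps),
$$
where $\alpha_k$ is the contribution of $\{\mu_\theta(U^c)\ge\eta\}$ and $\beta_k$ is that of its complement. Under Condition~\ref{c:prior}(3),
\begin{equation}
\label{e:alpha}
\sum_k\bar\pi_k\alpha_k(\eps)=O(\eps^{d+1/2}).
\end{equation}
If the moment condition holds, this is immediate from \eqref{e:far}. If $P_0\ne F_H$, choose $\phi_l$ with $\int\phi_l\,dP_0\ne\int\phi_l\,dF_H$. Proposition~\ref{p:dir}(c), applied to $v\mapsto\int\phi_l\,dF_v$, gives $\alpha_k(\eps)\le C_rA_k^{-r}$ for every $r$ and all small $\eps$. Use this with $r=2(d+1)^2$ when $A_k>\eps^{-1/(2d+2)}$, and use \eqref{e:far} otherwise.

\textit{Mass near the true atoms.}
Let $k>k_0$, $\gamma=\gamma_k$, and $\eps\le\eta$. Let $\mathcal E$ be the event that $\|P_\theta-P_0\|\le\eps$, that $\mu_\theta(U^c)<\eta$, and that for each $j\le k_0$, $V_j\in U_j$ and $W_j$ is the largest weight of an atom in $U_j$. By \eqref{e:heavy} and exchangeability, $\beta_k(\eps)\le k^{k_0}\Lambda_{k,\gamma}(\mathcal E)$. Define
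$$
T=\sum_{i>k_0}W_i,\qquad\omega=\frac{W_{1:k_0}}{1-T},\qquad\rho=\big((W_i/T)_{i>k_0},(V_i)_{i>k_0}\big)\in\Theta_{k-k_0},
$$
so that $P_\theta=(1-T)\sum_{j\le k_0}\omega_jF_{V_j}+TP_\rho$. Let $N$ be the smallest number of weights of $\rho$ whose sum is at least $1-b$. On $\mathcal E$, we have $2b\le\mu_\theta(U_j)\le(1+N)W_j+b$, and hence
\begin{equation}
\label{e:W}
W_j\ge b/(2N)\qquad(j\le k_0).
\end{equation}

To absorb the factor $k^{k_0}$, let $\Pr^*$ be the law with density proportional to $W_1\cdots W_{k_0}$ with respect to $\Lambda_{k,\gamma}$. The normalizing constant is $\prod_{i=0}^{k_0-1}\gamma/(k\gamma+i)\le k^{-k_0}$, so \eqref{e:W} gives
$$
\beta_k(\eps)\le C\,\E^*[N^{k_0}1_{\mathcal E}].
$$
Under $\Pr^*$, the following variables are independent:
\begin{gather*}
\omega\sim\Dir_{k_0}(1+\gamma,\ldots,1+\gamma),\qquad V_{1:k_0}\sim H^{k_0},\\
T\sim\mathrm{Beta}\big((k-k_0)\gamma,\,k_0(1+\gamma)\big),\qquad\rho\sim\Lambda_{k-k_0,\gamma}.
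\end{gather*}
Note that $k\gamma/(k_0+1)\le(k-k_0)\gamma\le k\gamma$.

Given $(T,\rho)$, inequalities \eqref{e:lip} and \eqref{e:W} show that $\mathcal E$ confines the $d$-dimensional vector $(\omega,V_{1:k_0})$ to a set of diameter at most $CN\eps$. Its density there is bounded uniformly in $k$, since $\sup_k\gamma_k<\infty$. Further, the set is empty unless the event
$$
\cR_\eps=\big\{T\mu_\rho(U^c)<\eta,\ \dist(P_0-TP_\rho,\mathcal M)\le\eps\big\}
$$
occurs, where $\mathcal M$ is the compact set of measures $\sum_{j\le k_0}a_jF_{v_j}$ with $a_j\in[0,1]$ and $v_j\in U_j$. By Cauchy--Schwarz and Proposition~\ref{p:dir}(b),
\begin{equation}
\label{e:beta}
\beta_k(\eps)\le C\eps^d\,\E^*[N^{k_0+d}1_{\cR_\eps}]\le C\eps^dA_k^{k_0+d}\,\Pr^*(\cR_\eps)^{1/2}.
\end{equation}

\textit{Proof of (b).}
For each integer $r\ge1$,
\begin{equation}
\label{e:largek}
\Pr^*(\cR_\eps)\le\Pr^*(T\le1/2)+\Pr^*\big(\mu_\rho(U^c)\le1/4\big)\le C_rA_k^{-r}.
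\end{equation}
Here the first term is bounded using $\E^*(1-T)^r=\prod_{i=0}^{r-1}\frac{k_0(1+\gamma)+i}{k\gamma+k_0+i}$, and the second using $H(U^c)\ge1/2$ and Proposition~\ref{p:dir}(c). Thus $\beta_k(\eps)/\eps^d$ is bounded uniformly in $k$ and $\eps$.

Now fix $k$. On $\bigcap_{\eps>0}\cR_\eps$, we have $P_0=TP_\rho+R$ for some $R\in\mathcal M$. Condition~\ref{c:family}(2) then forces all atoms of $\rho$ to lie in $\{u_1,\ldots,u_{k_0}\}$, which has probability zero. Hence $\Pr^*(\cR_\eps)\to0$ as $\eps\to0$. By \eqref{e:beta} and dominated convergence, $\sum_{k>k_0}\bar\pi_k\beta_k(\eps)=o(\eps^d)$. Together with \eqref{e:alpha}, this proves (b).

\textit{Proof of (c).}
We first show that for $s\in(0,1]$,
\begin{equation}
\label{e:crude}
\Pr^*\big(\dist(P_\rho,\cL)\le s\big)\le CA_k^2s.
\end{equation}
By \eqref{e:far}, the event $\mu_\rho(U^c)\ge\eta$ contributes at most $C\min(1,A_ks)^{d+1}\le CA_ks$. On its complement, $\mu_\rho(U)\ge2b$, so one of the $N$ heaviest components of $\rho$ has its atom in $U$ and has weight at least $b/N$. Condition on the weights, fix an index with such a weight, and condition on the other atoms. By \eqref{e:trans}, the event in \eqref{e:crude} confines the remaining atom, within each $U_j$, to a set of diameter at most $CNs$. Such a set has $H$-measure at most $CNs$. Summing over $j$ and over at most $N$ indices gives the bound $Cs\,\E^*N^2\le CA_k^2s$. This proves \eqref{e:crude}.

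Next, fix $\rho$ and suppose that $\cR_\eps$ holds for two values $t<t'$ of $T$. Choose $R=\sum_ja_jF_{v_j}$ and $R'$ in $\mathcal M$ such that
$$
\|P_0-tP_\rho-R\|\le\eps,\qquad\|P_0-t'P_\rho-R'\|\le\eps.
$$
Eliminating $P_\rho$ gives $\|(t'-t)P_0+tR'-t'R\|\le2\eps$. This relation involves at most $3k_0$ components, however large $k$ is, and \eqref{e:loj} yields $(t'-t)|v-u|\le C\eps^{1/q}$. Since $P_0\in\cL$, we also have $t\dist(P_\rho,\cL)\le\eps+C|v-u|$. Therefore
$$
t\,(t'-t)\dist(P_\rho,\cL)\le Cs^3,\qquad\text{where }s=\eps^{1/(3q)}.
$$
It follows that if $\dist(P_\rho,\cL)>s$, then $\cR_\eps$ confines $T$ to the union of $[0,s]$ and an interval of length $Cs$.

Let $a=\min\{1,\inf_{k>k_0}(k-k_0)\gamma_k\}>0$, and fix an integer $L\ge2$ with $L\ge k_0(1+\sup_k\gamma_k)$. The beta function $\mathrm B$ decreases in each argument, so the density of $T$ is at most $t^{a-1}/\mathrm B((k-k_0)\gamma,L)\le CA_k^Lt^{a-1}$. Combining this with \eqref{e:crude} gives $\Pr^*(\cR_\eps)\le CA_k^Ls^a$. Take the geometric mean of this bound and \eqref{e:largek} with $r=L+4(k_0+d)$, and substitute into \eqref{e:beta}. We obtain
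$$
\beta_k(\eps)\le C\eps^{d+a/(12q)}
$$
uniformly in $k>k_0$. Together with \eqref{e:alpha}, this proves (c).
\end{proof}

\begin{proof}[{\bf Proof of Corollary~\ref{cor:analytic}}]
Let $g_k(v)$ be the Gram determinant of the measures $F_{v_j}$, $\partial_lF_{v_j}$ in the inner product of $\|\cdot\|$. It is analytic, and it vanishes exactly when these measures are linearly dependent. If $g_{k_0}(u)\ne0$ and $P_0\ne F_H$, then all four conditions hold.

Suppose $g_k$ vanishes on a nonempty open set, which we may take to be a product of disjoint balls. For $v$ in this set and $a\in(0,\infty)^k$, the map $(a,v)\mapsto\sum_ja_jF_{v_j}$ is injective by Condition~\ref{c:family}(2), but its derivative has a nontrivial kernel everywhere. Near a point of maximal rank, the rank is constant, so the kernel contains a smooth nonvanishing vector field. The map is constant along the integral curves of this field, a contradiction.
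\end{proof}

\begin{proof}[{\bf Proof of Corollary~\ref{cor:examples}}]
By Proposition~\ref{p:examples}, it remains to check that $P_0\ne F_H$ for (N) and (P). For (N), $\int e^{t|x|^2}\,dF_H=\infty$ for all $t>0$ because $H$ has full support, whereas the integral under $P_0$ is finite for small $t$. For (P), $(F_H(\{x\})/c_x)^{1/x}\to R$ as $x\to\infty$, whereas the corresponding limit for $P_0$ is $\max_ju_j<R$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:sharp}(a)}]
We construct a curve of densities with chords that pass extremely close to $f_0$ in directions slightly different from the tangent. Rare fluctuations of the data then favor these chords.

\textit{The family.}
Let $e_1(x)=2x-1$, $e_2(x)=6x^2-6x+1$, and $\psi_v(x)=e^{vx}-\int_0^1e^{vy}dy$. These integrate to zero on $[0,1]$, with $|e_1|,|e_2|\le1$ and $|\psi_v|\le2$, and $e_1,e_2$ are orthogonal. Let $I_j=[4^{-j},2\cdot4^{-j}]$ for $j\ge1$. Using disjoint smooth bumps and rapidly decreasing numbers $a_j\in(0,1]$, choose a $C^\infty$ function $g$ with $|g(v)|\le v^2/10$ and $g(v)=a_jv$ on $\pm I_j$. Define
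$$
f_v=1+\tfrac14\{ve_1+g(v)e_2+\tau(v)\psi_v\},
$$
where $\tau$ is $C^\infty$, $0<\tau(v)\le v^2/10$ for $v\ne0$, and $\tau\le1/n_j'$ on $\pm I_j$. The integers $n_j'$ are chosen below, independently of $\tau$. Whatever their values, such a $\tau$ can be formed as a sum of sufficiently small bumps. Each $f_v$ is a density with $|f_v-1|\le1/2$, and $f_0=1$.

Suppose $\sum_i(s_if_{v_i}+t_i\partial_vf_{v_i})=0$ for distinct $v_i$. Then
$$
\sum_{i:\,v_i\ne0}\{s_i\tau(v_i)+t_i\tau'(v_i)+t_i\tau(v_i)x\}e^{v_ix}
$$
is a polynomial in $x$, which forces $s_i=t_i=0$ whenever $v_i\ne0$. The remaining functions $f_0=1$ and $\partial_vf_0=e_1/4$ are also independent. Conditions~\ref{c:family}--\ref{c:prior} now follow, using compactness of $\V$ and the lower bound on $f_v$. Theorem~\ref{thm:prob} gives the convergence in probability.

\textit{The two-component marginal likelihood.}
Let $m_{k,n}$ be the marginal likelihood of $X_{1:n}$ given $K=k$, and let $S_{l,n}=\sum_{i\le n}e_l(X_i)$. We use $z-z^2\le\log(1+z)\le z-z^2/4$ for $|z|\le1/2$. Given $K=2$, consider the event
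\begin{equation}
\label{e:chord}
V_1\in I_j,\qquad V_2\in-I_j,\qquad t:=W_1V_1+W_2V_2\in[n^{-1/2},2n^{-1/2}].
\end{equation}
For such $V$ and large $n$, the last constraint describes an interval of values of $W_1$ in $[1/4,3/4]$ with length at least $n^{-1/2}$. So there are $c_j>0$ and $n_j\ge\max(j,9)$ such that \eqref{e:chord} has probability at least $c_jn^{-1/2}$ for $n\ge n_j$. Choose $M_j>0$ with $c_j\exp(a_jM_j/4-4)\ge j$, and let
$$
E_{j,n}=\{|S_{1,n}|\le\sqrt n,\ S_{2,n}\ge M_j\sqrt n\}.
$$
For fixed $j$, the probability of $E_{j,n}$ has a positive limit by the central limit theorem. Hence $E_{j,n}$ occurs for infinitely many $n$ with positive probability, and so almost surely by the Hewitt--Savage law. Choose $n_j'$ such that, with probability at least $1-2^{-j}$, it occurs for some $n\in[n_j,n_j']$. By Borel--Cantelli, almost surely there is such an $n$ for every large $j$.

For this $n$ and any parameter satisfying \eqref{e:chord}, the mixture density is $1+z$, where $z=\{t(e_1+a_je_2)+r\}/4$ for a function $r$ with $|r|\le2/n$. Thus $|z|\le\frac32n^{-1/2}$ and $\sum_iz(X_i)\ge a_jM_j/4-1$, so the log likelihood is at least $a_jM_j/4-4$. Consequently $m_{2,n}\ge jn^{-1/2}$.

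\textit{The one-component marginal likelihood.}
Write $f_v-1=ve_1/4+v^2r_v$, with $r_0=0$. The functions $r_v$ integrate to zero, are uniformly Lipschitz in $x$, and satisfy $|r_v|\le3/40$. In particular, $e_1/4+vr_v$ has $L^2$ norm at least $1/(4\sqrt3)-3/40>0$. By the uniform strong law for bounded Lipschitz functions, almost surely, for all large $n$ and all $v$,
$$
\sum_{i\le n}\log f_v(X_i)\le vS_{1,n}/4-cnv^2.
$$
When $|S_{1,n}|\le\sqrt n$, integrating over $v$ gives $m_{1,n}\le Cn^{-1/2}$. Along the times found above, $m_{2,n}/m_{1,n}\ge j/C\to\infty$, which proves the claim.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:sharp}(b)}]
For each $x$, the Cauchy density $\sigma/\{\pi((x-m)^2+\sigma^2)\}$ is a positive harmonic function of $m+\mathrm i\sigma$. Let $H$ be the law of $(m,\sigma^2)$ when $m+\mathrm i\sigma=\mathrm i(1+z)/(1-z)$ and $z$ is uniform on the unit disc. Then $H$ has a positive continuous density, and by the mean value property $F_H$ is the standard Cauchy distribution. Take $\gamma_k=1$ and $\pi(k)\propto k^{-5/4}$. Corollary~\ref{cor:examples} covers every $P_0\ne F_H$.

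Suppose $P_0=F_H$, so that $d=2$, and let $S=\{K\ge n^3\}$. Then $\Pi(S)\ge cn^{-3/4}$. Given $K=k$, two observations share a component with probability $2/(k+1)$, and observations with distinct labels are i.i.d.\ from $F_H$. In the notation of Proposition~\ref{p:lecam}, it follows that $\|\bar P_S-P_0^{2n}\|_1\le C/n$. Proposition~\ref{p:mass}(a) gives $J_n(\Theta_1)\le C/n$. With $B=\Theta_1$, $n=2^i$, $x=i^{-2}$, and $\lambda=1/i$, the bound in Proposition~\ref{p:lecam} is summable in $i$. The result follows by Borel--Cantelli.
\end{proof}

\appendix
\section{Supporting results}

\begin{proposition}
\label{p:local}
Assume Conditions~\ref{c:family} and \ref{c:truth}, and let $U_j$ be sufficiently small closed balls centered at $u_j$. There is $c>0$ such that for all $a_j,a_j'\in[0,1]$ and $v_j,v_j'\in U_j$,
\begin{align}
\Big\|\sum_ja_jF_{v_j}-\sum_ja_j'F_{v_j'}\Big\|&\ge c\sum_j\big(|a_j-a_j'|+a_j'|v_j-v_j'|\big),\label{e:lip}\\
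\dist(F_{v_j}-F_{v_j'},\cL)&\ge c|v_j-v_j'|,\label{e:trans}
\end{align}
where $\cL$ is the span of the $F_{u_j}$. Under Condition~\ref{c:curv}, there are also $c>0$ and $q\ge1$ such that for all such arguments and all $s\in[0,1]$,
\begin{equation}
\label{e:loj}
\Big\|sP_0+\sum_ja_j'F_{v_j'}-\sum_ja_jF_{v_j}\Big\|\ge c\,(s|v-u|)^q.
\end{equation}
\end{proposition}

\begin{proof}
As the radii tend to zero, $F_{v_j}=F_{u_j}+o(1)$ and $F_{v_j}-F_{v_j'}=(v_j-v_j')\cdot\nabla F_{u_j}+o(|v_j-v_j'|)$, uniformly. The measure in \eqref{e:lip} equals $\sum_j\{(a_j-a_j')F_{v_j}+a_j'(F_{v_j}-F_{v_j'})\}$. So both \eqref{e:lip} and \eqref{e:trans} follow from Condition~\ref{c:truth}(3) and the equivalence of norms in finite dimensions.

In the analytic case, we use the \L ojasiewicz inequality \citep[Theorem 6.4]{bierstone} in the following form. If $f,g$ are real analytic near a compact semialgebraic set $Z$, and $g$ vanishes at every zero of $f$ in $Z$, then $|f|\ge c|g|^q$ on $Z$ for some $c>0$ and $q\ge1$. Let $f$ be the square of the left side of \eqref{e:loj}, which is analytic in $(s,a,a',v,v')$, and let $g=s^2|v-u|^2$. If $f=0$ and $s>0$, then Condition~\ref{c:family}(2), applied after normalizing the total mass, gives $s\mu_{\theta_0}+\sum_ja_j'\delta_{v_j'}=\sum_ja_j\delta_{v_j}$. The left side charges each $u_j$, so $v=u$. This proves \eqref{e:loj}.

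Under Condition~\ref{c:curv}(2), expand $F_{u_j}$ and $F_{v_j'}$ to second order about $v_j$, and put
$$
\Gamma_j=sw_j^0(u_j-v_j)(u_j-v_j)^\top+a_j'(v_j'-v_j)(v_j'-v_j)^\top.
$$
The measure in \eqref{e:loj} is a linear combination of the $F_{v_j}$ and $\partial_lF_{v_j}$, plus $\frac12\sum_{j,l,m}(\Gamma_j)_{lm}\partial_l\partial_mF_{v_j}$, plus a remainder of norm $o(\sum_j\tr\Gamma_j)$. Linear independence holds uniformly for $v$ near $u$, so the norm is at least $c\sum_j\tr\Gamma_j$. This gives \eqref{e:loj} with $q=2$.
\end{proof}

\begin{proposition}
\label{p:dir}
In (b) and (c), let $(W,V)\sim\Lambda_{k,\gamma}$ with $\gamma\le\bar\gamma$, let $A=1+k\gamma$, and let $r\ge1$ be an integer.
\begin{enumerate}
\item[(a)] The $\Dir(a_1,\ldots,a_m)$ density at $y$ is at most $e(m-1)!\,(1+s)^{m-1}/\prod_ly_l$, where $s=\sum_la_l$.
\item[(b)] Let $b\in(0,1)$, and let $N$ be the smallest number of weights with sum at least $1-b$. Then $\E N^r\le C_{r,b}A^r$.
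\item[(c)] If $g:\V\to[0,1]$ is measurable and $t>0$, then $\Pr(|\sum_iW_ig(V_i)-\int g\,dH|\ge t)\le C_{r,t,\bar\gamma}A^{-r}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The density multiplied by $\prod_ly_l$ is at most the $\Dir(a_1+1,\ldots,a_m+1)$ density $p(y)$. For $z\in\Delta_m$ and $t\in(0,1)$, we have $p((1-t)y+tz)\ge(1-t)^sp(y)$. Integrating over $z$ gives $1\ge(1-t)^st^{m-1}p(y)/(m-1)!$. Take $t=1/(1+s)$.

(b) Draw $m$ labels independently from $W$, and let $Z$ be the total weight of the labels not drawn. If $N>m$, then $Z>b$. Given the labels, $Z$ is either zero or $\mathrm{Beta}(s,k\gamma+m-s)$ for some $s\le k\gamma$. Hence
$$
\Pr(N>m)\le b^{-r-1}\E Z^{r+1}\le\Big(\frac{k\gamma+r}{bm}\Big)^{r+1}.
$$
Multiply by $m^{r-1}$ and sum, using the trivial bound for $m\le A$.

(c) Given $W$, Hoeffding's inequality and then Jensen's inequality bound the probability by
$$
2\exp\Big(-2t^2\Big/\sum_iW_i^2\Big)\le C_{r,t}\Big(\sum_iW_i^2\Big)^r\le C_{r,t}\sum_iW_i^{r+1}.
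$$
Finally, $\E\sum_iW_i^{r+1}=\prod_{i=1}^r(\gamma+i)/(k\gamma+i)\le(\bar\gamma+r)^rA^{-r}$.
\end{proof}

The next result is a maximal form of a testing argument due to \citet{lecam}.

\begin{proposition}
\label{p:lecam}
Let $B,S\subseteq\Theta$ be measurable with $\Pi(S)>0$, let $\bar P_S=\Pi(S)^{-1}\int_SP_\theta^{2n}\,\Pi(d\theta)$, and define $J_n$ by \eqref{e:J}. For $x\in(0,1/2]$ and $\lambda>0$,
$$
P_0^\infty\Big(\max_{n\le m\le2n}\Pi(B\mid X_{1:m})>\lambda\Big)\le x+\|\bar P_S-P_0^{2n}\|_1+\frac{J_n(B)}{x\lambda\Pi(S)}.
$$
\end{proposition}

\begin{proof}
Let $\hat P_n$ be the empirical measure of $X_{1:n}$. Under any $P$, we have $\E\|\hat P_n-P\|^2\le1/(4n)$, and changing one observation changes $\|\hat P_n-P\|$ by at most $1/n$. The bounded differences inequality \citep{mcdiarmid} therefore gives
$$
P^n(\|\hat P_n-P\|\ge t)\le e^{-nt^2/2}\qquad(t\ge n^{-1/2}).
$$
Define $L\ge1$ by $x=e^{-L^2/2}$, and let $G=\{\|\hat P_n-P_0\|\le L/\sqrt n\}$. Then $P_0^n(G^c)\le x$ and $P_\theta^n(G)\le x^{-1}e^{-n\|P_\theta-P_0\|^2/8}$. The latter bound is trivial if $\|P_\theta-P_0\|\le2L/\sqrt n$, and otherwise follows by taking $t=\|P_\theta-P_0\|/2$.

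Let $E_m$ be the event that $G$ holds and that $m$ is the first index in $[n,2n]$ with $\Pi(B\mid X_{1:m})>\lambda$. Let $E=\bigcup_mE_m$. Since $E_m$ depends only on $X_{1:m}$, the joint law $\Pr$ of the Bayesian model satisfies $\lambda\Pr(E_m)\le\Pr(E_m,\theta\in B)$. Summing over $m$,
$$
\lambda\Pi(S)\bar P_S(E)\le\lambda\Pr(E)\le\Pr(G,\theta\in B)\le J_n(B)/x.
$$
The probability to be bounded is at most $P_0^n(G^c)+\|\bar P_S-P_0^{2n}\|_1+\bar P_S(E)$.
\end{proof}

Linear independence results of the following kind are well known; see, for example, \citet{ho}. We include a proof covering the cases we use.

\begin{proposition}
\label{p:examples}
Families (N), (T), and (P) satisfy Conditions~\ref{c:family}, \ref{c:truth}, and \ref{c:curv}(1) at every parameter with distinct atoms.
\end{proposition}

\begin{proof}
\textit{Smoothness.}
In each case, the density $f_v$ extends holomorphically to a complex neighborhood of any $v\in\V$, with an integrable envelope. Cauchy's estimates then give a power series converging in $L^1$. The Fisher information is locally bounded, which gives the Hellinger bound.

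\textit{Linear independence.}
For (P), the sequences $u_j^x$ and $xu_j^x$ on $x\ge1$ are linearly independent, by the confluent Vandermonde determinant. Hence the measures $F_{u_j}$, $\partial F_{u_j}$, and $\delta_0$ are linearly independent.

For (N) and (T), let $q_v(x)=(x-m)^\top\Sigma^{-1}(x-m)$ and $q_j=q_{u_j}$. Suppose $\sum_j(a_jf_{u_j}+\partial_{\xi_j}f_{u_j})=0$ for numbers $a_j$ and directions $\xi_j$. The $j$th term has the form $r_je^{-q_j/2}$ or $r_j(\kappa+q_j)^{-s-1}$, where $s=(\kappa+p)/2$ and $r_j$ is a real polynomial of degree at most two. The $q_j$ are distinct and all have minimum zero. So on the line through a generic pair of points, $q_i-q_j$ and $(\kappa+q_i)/(\kappa+q_j)$ are nonconstant for all $i\ne j$.

For (N), comparing growth rates along this line shows that each $r_j$ vanishes on it. For (T), the restricted quadratics $\kappa+q_j$ have distinct roots $\zeta_j$ in the upper half-plane. Continue the relation analytically along a path to $\zeta_j$ that avoids the other roots. All other terms stay bounded, so $r_j$ has a double zero at $\zeta_j$, and hence at $\bar\zeta_j$. Again $r_j$ vanishes on the line.

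In both cases, then, $a_jf_{u_j}+\partial_{\xi_j}f_{u_j}=0$ for each $j$. Integration gives $a_j=0$. It follows that $\partial_{\xi_j}q_{u_j}$ is a constant multiple of $1$ or of $\kappa+q_j$, respectively. It vanishes at the center of the $j$th component, so it vanishes identically, and $\xi_j=0$. This proves Condition~\ref{c:truth}(3), and also Condition~\ref{c:family}(2), since the distinct atoms were arbitrary.

\textit{Sequential identifiability.}
Let $\theta_n\in\Theta_k$ with $P_{\theta_n}\to P_0$ weakly, and take any subsequence along which the weights converge. The components whose limiting weights are positive form tight sequences. For (N) and (T), their parameters are therefore bounded, and they converge along a further subsequence. No limiting matrix is singular, since $P_0$ is absolutely continuous. For (P), tightness keeps these parameters away from $R$, and the limit $v=0$ is excluded by the linear independence from $\delta_0$ shown above. Thus all these limits lie in $\V$, and Condition~\ref{c:family}(2) identifies the limiting mixing measure as $\mu_{\theta_0}$. Since the subsequence was arbitrary, Condition~\ref{c:truth}(1) follows.
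\end{proof}

\end{document}
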